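\documentclass[a4paper,notitlepage,fleqn,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\E}{\mathrm{E}}
\numberwithin{equation}{section}

\begin{document}

\title{A Polynomial Threshold for Root-$NT$ Estimation in Bounded-Degree Network HEAVY Models with Unknown Cross-Sectional Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The estimation theory of the network HEAVY model for $N$ stocks and $T$ days uses the normalization $\sqrt{NT}$ and assumes independent innovations across stocks. This paper determines how far that rate extends when the dependence across stocks is unknown. The network has bounded degrees, the innovation vectors are i.i.d.\ over days and satisfy second-moment conditions, and each realized measure carries some idiosyncratic noise. For the six parameters that remain after one scale is removed from each equation, the minimax error at $N=T^{\kappa}$ is $e^{\Theta(1+\kappa)}/\sqrt{NT}$, up to constant factors, for each fixed $\kappa>0$ and large $T$. As $N,T\to\infty$, the rate $\sqrt{NT}$ is attainable if and only if $N$ is bounded by a power of $T$. The lower bound hides the low-order interactions of the score in the unknown dependence. The upper bound exploits the high-order interactions by recombining the innovations of different days.
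\end{abstract}

\textit{MOS subject classification:} 62M10, 62C20, 62F12

\section{Introduction}

Volatility models for many stocks share a few parameters across the whole cross-section, in the hope that every stock adds information. The HEAVY model of Shephard and Sheppard (2010) drives the conditional variance of a return by a realized measure computed from intraday prices. The network GARCH model of Zhou et al.\ (2020) lets each stock respond to the average of its neighbors. Yuan, Li and Wang (2022) combined the two into the network HEAVY (NHEAVY) model. Their Theorem 1 gives a normal limit for the quasi-maximum likelihood estimator under the normalization $\sqrt{NT}$, with $T\to\infty$ and innovations that are independent across stocks.

However, shocks to different stocks are dependent, and $N$ may exceed $T$. Both features occur in the simulations of Yuan, Li and Wang (2022). Several approaches to large panels are available. Pakel, Shephard and Sheppard (2011) pooled GARCH series by composite likelihood. Su and Zhu (2024) studied panel ARMA--GARCH models with large $N$ and $T$. Pan and Pan (2024) let the dimension of a threshold network GARCH model grow, using limit theorems for near-epoch dependent random fields. In linear panels, Pesaran (2006) and Bai (2009) removed strong dependence generated by a fixed number of factors. Hoff (2016) showed, for Gaussian data matrices, that an unrestricted covariance in one direction severely limits inference about the other. These results do not say whether $\sqrt{NT}$ is attainable in a volatility model when the dependence is unstructured and $N$ is much larger than $T$.

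This paper answers that question for the NHEAVY model on networks of bounded degree. The innovation vectors are i.i.d.\ over days, obey moment bounds and contain idiosyncratic noise. A common factor limits the scale of each equation to the rate $\sqrt T$, so the question concerns the other six parameters. First, if $N\ge T^{\kappa}$ and $T$ is large, every estimator has worst-case error at least $ce^{c\kappa}/\sqrt{NT}$. Secondly, if $N\le T^\kappa$ and $N,T$ are large, an explicit estimator has error at most $Ce^{C\kappa}/\sqrt{NT}$. Thus the rate $\sqrt{NT}$ survives far beyond $N\asymp T$, where the sample covariance matrix becomes singular, and it fails exactly when $N$ outgrows every power of $T$.

Some ingredients have precedents. The separation of the scale from the other parameters is familiar from adaptive estimation (Linton, 1993; Drost and Klaassen, 1997). The lower bound uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Borusyak and Hull (2023) used counterfactual shocks to recenter instruments, and Borusyak, Hull and Munro (2026) chose experimental designs and instruments against worst-case error correlation. Here the law of the shocks is unknown, and the threshold reflects how much of it can be replaced by $T$ observed days.

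Section 2 describes the model and the assumptions. Section 3 states the bounds and constructs the estimator. Section 4 concludes, and the Appendix contains the proofs.

\section{Network HEAVY model with dependent innovations}

Consider a known undirected network on $N$ stocks, without loops and with degrees $1\le d_i\le d$. Let $W=(w_{ij})$, where $w_{ij}=1/d_i$ if $i$ and $j$ are neighbors and $w_{ij}=0$ otherwise. For $\psi=(a,b,\beta)^\top$, define
\begin{equation}\label{H}
H_{it}(\psi)=\frac{a}{1-\beta}+\sum_{k\ge1}\beta^{k-1}\{(I+bW)\RM_{t-k}\}_i .
\end{equation}
The NHEAVY model for squared returns and realized measures is
\begin{equation}\label{model}
r_{it}^2=\varepsilon_{it}h_{it},\quad \RM_{it}=\epsilon_{it}\mu_{it},\quad h_{it}=\alpha H_{it}(\psi_r),\quad \mu_{it}=\alpha_RH_{it}(\psi_R),
\end{equation}
where $\psi_r=(\omega/\alpha,\lambda/\alpha,\beta)^\top$ and $\psi_R=(\omega_R/\alpha_R,\lambda_R/\alpha_R,\beta_R)^\top$. In recursive form,
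\begin{align*}
h_{i,t+1}&=\omega+\alpha\RM_{it}+\lambda(W\RM_t)_i+\beta h_{it},\\
\mu_{i,t+1}&=\omega_R+\alpha_R\RM_{it}+\lambda_R(W\RM_t)_i+\beta_R\mu_{it}.
\end{align*}
We call the six coordinates of $(\psi_r,\psi_R)$ the \emph{shape parameters}, and write $\theta\in\mathbb R^8$ for the original parameter. The data are $(r_{it}^2,\RM_{it})$ for $i\le N$ and $1\le t\le T$.

\begin{assum}
The parameter $\theta$ lies in a compact set $\Theta\subset(0,\infty)^8$ with nonempty interior, on which $\beta<1$ and $\alpha_R+\lambda_R+\beta_R<1$. The pre-sample values $\RM_{is}$, $s\le0$, are nonnegative, have means at most $K$, and are independent of the triples in Assumption 2.
\end{assum}

\begin{assum}
There are latent variables $\xi_t$, of any dimension, such that the triples $(\xi_t,\varepsilon_t,\epsilon_t)$, $t\ge1$, are i.i.d. Every innovation $x\in\{\varepsilon_{it},\epsilon_{it}\}$ is positive, with $\E x=1$ and $\E(x^2+\log^2x)\le K$.
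\end{assum}

\begin{assum}
Given $\xi_t$, the variables $\epsilon_{1t},\dots,\epsilon_{Nt}$ are independent. The conditional law of $\epsilon_{it}$ is at least $e^{-q_i(\xi_t)}$ times the uniform law on $[1/2,1]$, where $q_i\ge0$ and $\E q_i(\xi_t)\le K$.
\end{assum}

Throughout, $K$ is fixed and sufficiently large in terms of $\Theta$. The stationary process is then included. Some idiosyncratic noise is necessary: with identical innovations and pre-samples, all stocks coincide and the network effect is not identified.

\textbf{Example 1} (Arbitrary common component) Let $\log\epsilon_{it}=\xi_{it}+e_{it}$, where the $e_{it}$ are i.i.d.\ normal with fixed positive variance and independent of $\xi_t$. Assumption 3 holds with $q_i=C(1+\xi_{it}^2)$. The vector $\xi_t\in\mathbb R^N$ may have any law compatible with Assumption 2.

\textbf{Example 2} (Correlated intraday returns) Let $\epsilon_{it}=m^{-1}\sum_{l\le m}X_{itl}^2$, where the vectors $X_{tl}$ are independent centered Gaussians with unit variances and a correlation matrix whose eigenvalues are at least $c_0>0$. Split off independent $N(0,c_0I)$ components, and let $\xi_t$ be the rest. A noncentral chi-square density with noncentrality $\delta$ is at least $e^{-\delta/2}$ times the central one. So Assumption 3 holds with $K$ depending only on $m$ and $c_0$.

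\begin{remark}
None of $\omega,\alpha,\lambda,\omega_R,\alpha_R,\lambda_R$ can be estimated uniformly at a rate faster than $\sqrt T$. To see this, take a zero pre-sample and $\log\varepsilon_{it}=\xi_t+e_{it}-1$ with independent standard normals, and let $\epsilon$ be an independent copy of $\varepsilon$. For fixed shape parameters, the data are a fixed function of $(\alpha\varepsilon_t,\alpha_R\epsilon_t)_{t\le T}$. Multiplying $(\omega,\alpha,\lambda)$ by $e^s$ amounts to shifting every $\xi_t$ by $s$, so the Kullback--Leibler divergence is at most $Ts^2/2$. The other equation is treated in the same way.
\end{remark}

\section{Minimax estimation}

Fix an error probability $\eta\in(0,1/2)$, a network, and any one of the six shape parameters. Let $\mathcal R_{N,T}$ be the infimum of the numbers $\delta$ for which some estimator, possibly randomized, is within $\delta$ of that parameter with probability at least $1-\eta$ under every model satisfying Assumptions 1--3. The constants $c,C>0$ below depend only on $(\Theta,d,K,\eta)$, and $T_0(\kappa)$ depends also on $\kappa$.

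\begin{thm}\label{lower}
For every $\kappa>0$, if $T\ge T_0(\kappa)$ and $N\ge T^\kappa$, then on every network with degrees between $1$ and $d$,
\[
\mathcal R_{N,T}\ge \frac{c\,e^{c\kappa}}{\sqrt{NT}} .
\]
\end{thm}

\begin{thm}\label{upper}
For every $\kappa>0$, if $\min(N,T)\ge T_0(\kappa)$ and $N\le T^\kappa$, then on every network with degrees between $1$ and $d$,
\[
\mathcal R_{N,T}\le \frac{C\,e^{C\kappa}}{\sqrt{NT}} .
\]
\end{thm}

Passing to subsequences gives the threshold.

\begin{cor}
Along any sequence of such networks with $N,T\to\infty$, the quantity $\sqrt{NT}\,\mathcal R_{N,T}$ is bounded if and only if $\log N/\log T$ is bounded.
\end{cor}

\begin{remark}
The models used for Theorem \ref{lower} are close to the independent case. The pre-sample is zero, all innovations have one known marginal law, and the joint density of any two innovations is within a factor $1+O(T^{-4})$ of the product density.
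\end{remark}

Both bounds come from the interactions of past innovations in $\nabla\log H_{it}$, where $\nabla$ denotes the gradient in $\psi$. The part involving about $p$ or more innovations has size $e^{-\Theta(p)}$. Unknown dependence can mask interactions of order up to a constant multiple of $\kappa$. It cannot mask those involving more than $\kappa$ days, because refilling $p$ days with observed innovations produces about $T^p$ counterfactual histories.

We now construct the estimator for one equation at a time. Let $Y_{it}$ be $r_{it}^2$ or $\RM_{it}$, and let $\psi_0$ be the corresponding shape. Let $\Psi\subset(0,\infty)^2\times(0,1)$ be a compact box containing all possible shapes. The tuning constants are an integer $p$ and a number $M_0\ge1$. Draw $M$ uniformly from $[M_0,2M_0]$.

Put $\ell=\lceil\sqrt T\rceil$ and $n=\lfloor T/(10\ell)\rfloor$, and cut the sample into $5n$ consecutive pieces of $2\ell$ days, discarding the remainder. Within each piece, compute (\ref{H}) with all realized measures before the piece set to zero. The last $\ell$ days of a piece are its \emph{working days}. The first $n$ pieces are donors, the next $2n$ form $n$ training pairs, and the last $2n$ form $n$ test pairs. A training or test day $t$ is a working day in the first piece of a pair, and $t'$ is the matching day in the second piece.

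Let $G_t(\psi)$ be the $N\times3$ matrix with rows $\nabla\log H_{it}(\psi)^\top$. With logarithms taken coordinatewise, put
\begin{align*}
e_t(\psi)&=\log Y_t-\log H_t(\psi)-\log Y_{t'}+\log H_{t'}(\psi),\\
D_{it}&=\sup_{\psi\in\Psi}\{|\nabla\log H_{it}(\psi)|+\|\nabla^2\log H_{it}(\psi)\|\}.
\end{align*}

\textbf{Step 1} (Instruments) Let $(\vartheta,\psi)\in\Psi^2$ be a candidate for $(\psi_R,\psi_0)$, and let $\zeta_s$ have coordinates $\RM_{is}/H_{is}(\vartheta)$. From distinct working days of the donors, form $p$ lists $(\zeta_j^1,\dots,\zeta_j^\nu)$, $j\le p$, where $\nu=\lfloor n\ell/p\rfloor$. For a training or test day $t$, add $\zeta_j^0=\zeta_{t-j}$ to list $j$. For $\tau\in\{0,\dots,\nu\}^p$, keep the history before day $t-p$ and regenerate the next $p$ days by
\[
\RM_{i,t-j}=(\zeta_j^{\tau_j})_i\,H_{i,t-j}(\vartheta),\qquad j=p,\dots,1 .
\]
Let $G^\tau$ be $G_t(\psi)$ in this history, so that $G^0=G_t(\psi)$. Define
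\begin{align*}
S&=(\nu+1)^{-p}\sum_\tau G^\tau(G^\tau)^\top,\qquad Z_t=(I+S)^{-1}G^0,\\
J_t&=N^{-1}Z_t^\top\{G_t(\psi)-G_{t'}(\psi)\}.
\end{align*}
Day $t$ is \emph{admissible} if $(J_t+J_t^\top)/2\succeq I/M$ and $\sum_i(D_{it}^2+D_{it'}^2)\le MN$. It is \emph{good} if, in addition, $|Z_t^\top e_t(\psi)|\le M\sqrt N$.

\textbf{Step 2} (Pilot) Let $\check\psi$ minimize $\sum_te_{1t}(\psi)^2$ over $\Psi$. The sum is over training days and uses only the equation of stock 1.

\textbf{Step 3} (Selection) Take a grid in $\Psi^2$ with mesh $T^{-\log T}$ and $e^{O(\log^2T)}$ points. Choose the first grid point $(\tilde\vartheta,\tilde\psi)$ such that $|\tilde\psi-\check\psi|\le1/(4M^2)$ and at least three quarters of the training days are good. If there is none, return $\check\psi$.

\textbf{Step 4} (Averaging) Compute $Z_t$, $J_t$ and admissibility at $(\tilde\vartheta,\tilde\psi)$. With $\tanh$ acting coordinatewise, put
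\[
F(\psi)=\sum_{\text{admissible test days }t}\tanh\left\{\frac{J_t^{-1}Z_t^\top e_t(\psi)}{8M^2\sqrt N}\right\}.
\]
The estimator $\hat\psi$ minimizes $|F|$ over $\{\psi\in\Psi:|\psi-\tilde\psi|\le2M^2/\sqrt N\}$.

\section{Conclusion}

On networks of bounded degree and under Assumptions 1--3, the shape parameters of the NHEAVY model can be estimated at rate $\sqrt{NT}$ exactly when $N$ is at most polynomial in $T$. The constant in this rate grows exponentially with the degree of the polynomial.

Several questions remain. The exponents $c$ and $C$ in the two theorems are not matched. The estimator establishes attainability and is not meant for routine computation, and we give no limit distribution for it. Networks with growing degrees, and innovations whose joint law changes over time, are not covered.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

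Bai, J. (2009). Panel data models with interactive fixed effects. \emph{Econometrica} 77, 1229--1279.

Borusyak, K. and Hull, P. (2023). Nonrandom exposure to exogenous shocks. \emph{Econometrica} 91, 2155--2185.

Borusyak, K., Hull, P. and Munro, E. (2026). Robust signal maximization in spillover experiments. arXiv:2607.18601.

Drost, F. C. and Klaassen, C. A. J. (1997). Efficient estimation in semiparametric GARCH models. \emph{Journal of Econometrics} 81, 193--221.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

Hoff, P. D. (2016). Limitations on detecting row covariance in the presence of column covariance. \emph{Journal of Multivariate Analysis} 152, 249--258.

Linton, O. (1993). Adaptive estimation in ARCH models. \emph{Econometric Theory} 9, 539--569.

Pakel, C., Shephard, N. and Sheppard, K. (2011). Nuisance parameters, composite likelihoods and a panel of GARCH models. \emph{Statistica Sinica} 21, 307--329.

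Pan, Y. and Pan, J. (2024). Threshold network GARCH model. \emph{Journal of Time Series Analysis}, doi:10.1111/jtsa.12743.

Pesaran, M. H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. \emph{Econometrica} 74, 967--1012.

Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.

Shephard, N. and Sheppard, K. (2010). Realising the future: forecasting with high-frequency-based volatility (HEAVY) models. \emph{Journal of Applied Econometrics} 25, 197--231.

Su, B. and Zhu, K. (2024). Inference for the panel ARMA--GARCH model when both $N$ and $T$ are large. arXiv:2404.18377.

Yuan, H., Li, G. and Wang, J. (2022). High-frequency-based volatility model with network structure. arXiv:2204.12933.

Zhou, J., Li, D., Pan, R. and Wang, H. (2020). Network GARCH model. \emph{Statistica Sinica} 30, 1723--1740.

\endgroup

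\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

The generic constants $c,C>0$ and $\rho\in(0,1)$ do not depend on $N$, $T$, $\kappa$ or the model. Subscripts indicate further dependence. Fix $\bar x>1$ such that $\bar x(\alpha_R+\lambda_R)+\beta_R<1$ on $\Theta$, and put $x_+=(1+\bar x)/2$. For a given pre-sample, $H_{it}$ and its derivatives in $\psi$ are polynomials in the $\epsilon$'s with nonnegative coefficients, and $H_{it}\ge c$.

\begin{lemma}\label{basic}
(i). $\E\RM_{it}\le C$, even if any fixed set of the $\epsilon$'s is replaced by $\bar x$. Moreover, $\E D_{it}^k\le C_k$ for every $k$.

(ii). Restart the process from a zero history on day $s$, with the same innovations. The resulting changes in $\RM_{it}$, $H_{it}$, $\nabla H_{it}$ and $\nabla^2H_{it}$, maximized in absolute value over $\Psi$, have means at most $C\rho^{t-s}$.

(iii). Let $P$ be a polynomial in any number of variables, with nonnegative coefficients, $P(0)\ge c$ and $P(\bar x,\dots,\bar x)\le B$. There is $\delta_B>0$ such that $\operatorname{Re}P\ge c/2$ and $|P|\le B$ whenever all variables are complex numbers within $\delta_B$ of $[0,x_+]$.
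\end{lemma}

\begin{proof}
The first bound follows by induction from (\ref{H}), since $\bar x(\alpha_R+\lambda_R)/(1-\beta_R)<1$. Write $H_{it}=\sum_{k\ge0}\beta^ky_k$, where $y_k=a+\{(I+bW)\RM_{t-1-k}\}_i$. Its derivatives of order at most two are bounded by $C\sum_k(1+k)^2\beta^ky_k$. Take $\beta_1<1$ larger than every $\beta$ in $\Psi$, and put $Q=2+\sum_k\beta_1^k\sup_\Psi y_k$, so that $\E Q\le C$. Splitting the sum at $k=C\log Q$ bounds these derivatives by $CH_{it}\log^2Q$. Hence $D_{it}\le C\log^4Q$, which proves (i).

For (ii), the largest mean absolute change in $\mu_{it}$ contracts each day by the factor $\alpha_R+\lambda_R+\beta_R$. Insert this bound in (\ref{H}).

For (iii), $|P|\le B$ on the polydisc of radius $\bar x$. The Schwarz lemma, applied on the complex line to the nearest point of the real box, bounds the change in $P$ by $2B\delta_B/(\bar x-x_+)$.
\end{proof}

\subsection*{Proof of Theorem \ref{lower}}

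In this proof $n\ge1$ is a fixed integer and the pre-sample is zero. Take an interior point of $\Theta$. For small $|s|$, let $\theta(s)$ shift the chosen shape parameter by $s$, keeping $\alpha$, $\alpha_R$ and the other five fixed. Let $g_{it}$ be the corresponding coordinate of $\nabla\log H_{it}$, viewed under $\theta(s)$ as a function of past innovations.

Let $B_i$ be the ball of radius $n+1$ about $i$ in the network. The \emph{type} of $i$ is the isomorphism class of this rooted ball. There are at most $C_n$ types. We fix an identification of each ball with a representative of its type.

\begin{lemma}\label{approx}
Suppose that all $\epsilon$'s lie in $[0,x_+]$. Then $|g_{it}|\le C$. For $t>n$, there is a polynomial $\bar g_{it}$ of total degree at most $n$ in $(\epsilon_{k,t-j}:k\in B_i,\,1\le j\le n)$ such that $|g_{it}-\bar g_{it}|\le C\rho^n$. Its coefficients depend only on $s$ and the type of $i$, and are bounded by $C_n$.
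\end{lemma}

\begin{proof}
For innovations bounded by $\bar x$, the induction and contraction arguments of Lemma \ref{basic} hold deterministically. So $g_{it}$ is bounded, and restarting on day $t-n$ changes it by at most $C\rho^n$. Call the restarted function $g(\epsilon)$. By Lemma \ref{basic}(iii), $u\mapsto g(u\epsilon)$ is holomorphic and bounded by $C$ on a fixed bounded convex neighborhood $\Omega$ of $[0,1]$.

Let $\chi$ map the unit disc conformally onto $\Omega$, with $\chi(0)=0$ and $\chi(w_0)=1$. The coefficient of $w^k$ in $g(\chi(w)\epsilon)$ is a polynomial in $\epsilon$ of degree at most $k$, and it is bounded by $C$. Truncate the series after $k=n$, put $w=w_0$, and take the real part. The error is at most $C|w_0|^n$. The bound on the coefficients follows from equivalence of norms in finite dimensions.
\end{proof}

\emph{Step 1: the models.} Fix a compactly supported $C^1$ density $f$ on $(-\infty,\log x_+]$ that is positive on $[-\log2,0]$, has finite Fisher information, and satisfies $\int e^zf(z)\,dz=1$. A mixture of two smooth bumps will do. Let $\varphi_j(z)=e^{jz}-\int e^{ju}f(u)\,du$ for $1\le j\le n$. Choose a smooth $\varphi_0$ such that
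\[
\int\varphi_0f=0,\qquad \int(\varphi_0+f'/f)^2f\le\rho^{2n}.
\]
These functions and their derivatives are bounded by $C_n$ on the support of $f$.

Index the $2NT$ log-innovations $z_v$ by $v=(\text{stock},\text{day},\text{equation})$. Let $\mathcal C_i$ be the set of indices whose stock lies in $B_i$, so that $|\mathcal C_i|\le C_nT$. For each type, draw a pool of $\Lambda=T^{4n+6}$ arrays indexed by $\mathcal C_i\times\{0,\dots,n\}$. All entries are independent, with density $\cos^2(\pi x/2)$ on $[-1,1]$ and variance $\sigma^2$. Write $\xi$ for the collection of all entries and $\Pi$ for its density.

Give stock $i$ a label $l_i\in\{1,\dots,\Lambda\}$, and let $X_i$ be array number $l_i$ in the pool of its type. Given $\xi$ and the labels, let the $z_v$ be independent with densities $f(1+\gamma_v)$, where
\[
\gamma_v(z)=T^{-2}\sum_{i:\,v\in\mathcal C_i}\ \sum_{j=0}^nX_i(v,j)\,\varphi_j(z).
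\]
On the support of $f$ we have $|\gamma_v|+|\gamma_v'|\le C_nT^{-2}\le1/2$ for large $T$.

For fixed labels, this model satisfies Assumptions 1--3, with $\xi_t$ consisting of the entries indexed by day $t$. Indeed, the days are i.i.d., the conditional densities are at least $f/2$, and each $z_v$ has marginal density $f$ because $\E\gamma_v(z)=0$. The joint density of two coordinates is the product density times $1+\E\gamma_v(z)\gamma_{v'}(z')=1+O(T^{-4})$, as claimed in Remark 2.

Now draw the labels independently and uniformly. Let $L_s$ be the density of the logarithms of the data under $\theta(s)$, given $\xi$ and the labels. Let $\bar L_s$ be its average over both. The map from the log-data to $z$ is triangular with unit Jacobian. Hence $L_s=\prod_vf(z_v)\{1+\gamma_v(z_v)\}$ and $\partial_sL_s=L_s\mathcal S$, where
\[
\mathcal S=-\sum_{i,t}g_{it}\left(\frac{f'}{f}+\frac{\gamma_{it}'}{1+\gamma_{it}}\right)(z_{it})
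\]
and the index $(i,t)$ refers to the equation under study.

\emph{Step 2: approximating the score.} Let $P_i=\sum_{t>n}\bar g_{it}\varphi_0(z_{it})$. Let $\tilde P_i$ be the same sum with $\varphi_0(z_{it})$ centered given $\xi$ and the labels, so that $|P_i-\tilde P_i|\le C_n/T$. The $(i,t)$ terms of $\mathcal S-\sum_i\tilde P_i$ are orthogonal. Lemma \ref{approx} and the choice of $\varphi_0$ therefore give
\begin{equation}\label{A1}
\E\Big(\mathcal S-\sum_i\tilde P_i\Big)^2\le C\rho^{2n}NT+C_nN .
\end{equation}

Let $A$ range over the nonempty subsets of $\mathcal C_i\times\{0,\dots,n\}$ whose first components are distinct. Put $\varphi_A=\prod_{(v,j)\in A}\varphi_j(z_v)$ and, for an array $x$, $x_A=\prod_{(v,j)\in A}x(v,j)$. Centering the powers in $\bar g_{it}$ gives
\[
P_i=\sum_Ac_A\varphi_A,\qquad \sum_A|c_A|\le C_nT,\qquad c_A=0\ \text{ for }|A|>n+1 .
\]
The coefficients $c_A$ depend only on $s$ and the type.

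\emph{Step 3: absorbing $P_i$ into $\xi$.} For each type, define
\[
U(x)=\sum_A\frac{c_AT^{2|A|}}{|A|\,\sigma^{2|A|-2}}\,x_A .
\]
Its first partial derivatives are bounded by $C_nT^{2n+3}$. Let $\mathcal V$ be the vector field on the space of $\xi$ whose component at each array $x$ is $\nabla_xU(x)$. Let $m_A$ be the average of $\nabla_xU\cdot\nabla_xx_A$ over the pool. The entries are independent and centered, so $\E(\nabla_xx_A\cdot\nabla_xx_{A'})$ equals $|A|\sigma^{2|A|-2}$ if $A=A'$ and zero otherwise. Thus
\begin{equation}\label{A2}
\E m_A=c_AT^{2|A|},\qquad \operatorname{sd}(m_A)\le|A|C_nT^{2n+3}\Lambda^{-1/2}=C_n|A|.
\end{equation}

Regard $L_s$ as a polynomial in $X_i$, with the other $X_k$ held fixed. The coefficient of $(X_i)_A$ is
\[
L_{i,A}=T^{-2|A|}\varphi_A\prod_vf(z_v)\prod_{v\text{ not used by }A}\{1+\gamma_v^{-i}(z_v)\},
\]
where $\gamma_v^{-i}$ omits the contribution of $X_i$. This coefficient does not depend on $l_i$, and it integrates to zero in $z$. Put $R_i=\sum_Am_AL_{i,A}/L_s$. Apply the chain rule, and average the $i$th term over $l_i$. This shows that $\mathcal V\cdot\nabla_\xi L_s$ and $L_s\sum_iR_i$ have the same average over the labels.

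Since $\Pi$ vanishes on the boundary of its cube, $\int\operatorname{div}(\Pi L_s\mathcal V)\,d\xi=0$. Subtracting this identity from $\partial_s\bar L_s$ gives
\begin{equation}\label{A3}
\int|\partial_s\bar L_s|\le\E\Big|\mathcal S-\sum_iR_i-\frac{\operatorname{div}(\Pi\mathcal V)}{\Pi}\Big| .
\end{equation}

\emph{Step 4: the remaining terms.} The factors outside $\mathcal C_i$ cancel in $L_{i,A}/L_s$. This ratio is therefore $T^{-2|A|}\varphi_A$ times a factor within $C_n/T$ of one. Also,
\[
\sum_A|A|\,T^{-2|A|}\sup|\varphi_A|\le(1+C_nT^{-2})^{C_nT}\le C_n .
\]
Together with (\ref{A2}), these bounds yield $\E(R_i-\tilde P_i)^2\le C_n$. Given $\xi$ and the labels, $R_i-\tilde P_i$ is centered and depends only on $(z_v:v\in\mathcal C_i)$. Each $\mathcal C_i$ meets at most $C_n$ others. Hence $\E\{\sum_i(R_i-\tilde P_i)\}^2\le C_nN$.

The function $U$ is affine in each entry. So $\operatorname{div}(\Pi\mathcal V)/\Pi$ is the sum, over at most $C_n\Lambda$ arrays, of the independent centered variables $\nabla_xU\cdot\nabla_x\log\Pi$. Each has second moment at most $C_nT^{4n+8}$. Combining these bounds with (\ref{A1}) and (\ref{A3}), we obtain
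\[
\Big(\int|\partial_s\bar L_s|\Big)^2\le C\rho^{2n}NT+C_n(N+T^{8n+14}).
\]

If $\kappa\ge22$, take $n=\lfloor(\kappa-14)/8\rfloor$. For large $T$, the right side is at most $2C\rho^{2n}NT$. With $s=c\rho^{-n}/\sqrt{NT}$ and $c$ small, the total variation distance between $\bar L_0$ and $\bar L_s$ is less than $1-2\eta$. Every estimator then errs by at least $s/2$ with probability greater than $\eta$ under one of the two mixtures, and hence for some fixed labels.

If $\kappa<22$, take $\gamma_v=0$. Then $\E\mathcal S^2\le CNT$, and the same argument applies with $s=c/\sqrt{NT}$. \qed

\subsection*{Proof of Theorem \ref{upper}}

We first give three lemmas. Write $\|\cdot\|_2$ for the $L^2$ norm under the uniform law on a power of $[1/2,1]$.

\begin{lemma}\label{small}
Let $E\supset[1/2,1]$ be a compact interval and $\Omega$ its open complex $\delta$-neighborhood. There are $C$ and $\gamma>0$, depending only on $\delta$ and an upper bound on the length of $E$, with the following property. If $\Phi$ is holomorphic on $\Omega^m$ and $|\Phi|\le1$, then $|\Phi(x)|\le C^m\|\Phi\|_2^\gamma$ whenever every $x_j$ is within $\delta/4$ of $E$.
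\end{lemma}

\begin{proof}
Let $Q$ be the real cube with center $o=(3/4,\dots,3/4)$ and half-width $\min(\delta/9,1/4)$. By Cauchy's estimate on lines through $o$, the Taylor polynomial $P_k$ of total degree $k$ is within $8^{-k}$ of $\Phi$ on $Q$. There are at most $2^{m+k}$ orthonormal Legendre products of total degree at most $k$, and each is bounded by $3^{k/2}$. With the uniform law on $Q$, it follows that $\sup_Q|P_k|\le2^m3^k\|P_k\|_{L^2(Q)}$. Hence
\[
\sup_Q|\Phi|\le2^m3^k\{\|\Phi\|_{L^2(Q)}+2\cdot8^{-k}\}.
\]
Choosing $8^{-k}$ of the order of $\|\Phi\|_{L^2(Q)}$ gives $\sup_Q|\Phi|\le C^m\|\Phi\|_2^{1/3}$.

We now use the two-constants theorem (Ransford, 1995). If a holomorphic function is bounded by $1$ on a bounded convex domain and by $s\le1$ on a segment inside it, then its modulus at a given point is at most $s^{\gamma'}$, where $\gamma'>0$ depends only on the domain, the segment and the point.

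For real $x$ with coordinates within $\delta/2$ of $E$, apply this to $u\mapsto\Phi(o+u(x-o))$ on a fixed neighborhood of $[0,1]$, with a short segment at $0$ and the point $1$. For complex $x$ as in the statement, apply it to $u\mapsto\Phi(\operatorname{Re}x+u\operatorname{Im}x)$ on $|u|<2$, with the segment $[-1,1]$ and the point $\sqrt{-1}$.
\end{proof}

Fix a stock $i$, a day $t$ and an integer $p\ge2$. The \emph{local variables} are the innovations $\epsilon_{k,t-j}$ with $1\le j\le p$, where $k$ is $i$ or a neighbor of $i$. There are at most $(d+1)p$ of them. Freeze all other variables. Write $x_j=\epsilon_{i,t-j}$, and let $\E_j$ average $x_j$ uniformly over $[1/2,1]$. Let
\[
\Xi_i=\mu_{i,t-p}+\sup_{\Psi}(H_{it}+|\nabla H_{it}|),
\]
evaluated with all local variables equal to $\bar x$. By Lemma \ref{basic}(i), $\E\Xi_i\le C$.

\begin{lemma}\label{inter}
Suppose that $\Xi_i\le B$. There are constants $c$, $C$ and $p_0$, depending on $B$ but not on $p$, such that the following hold for all $\psi,\psi'\in\Psi$.

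(i). If $p=2$ and the local variables are independent uniforms on $[1/2,1]$, then
\[
\operatorname{var}\{\log H_{it}(\psi)-\log H_{it}(\psi')\}\ge c|\psi-\psi'|^C .
\]

(ii). If $p>p_0$, put $V_i=\prod_{j=p_0+1}^p(I-\E_j)\nabla\log H_{it}(\psi)$. For local variables in $[0,1]$, we have $|\nabla\log H_{it}|\le C$ and $|V_i|\le C2^p$. For every unit vector $e$, we have $\|e^\top V_i\|_2\ge c^p$.
\end{lemma}

\begin{proof}
Write $H=H_{it}$. By Lemma \ref{basic}(iii), $\log H$ and $\nabla\log H$ are holomorphic and bounded by $C$ when every local variable lies in a fixed complex neighborhood of $[0,1]$. This gives the upper bounds. By Lemma \ref{small}, it suffices to prove the lower bounds with the $L^2$ norm replaced by the supremum over local variables in $[0,1]$.

Fix a neighbor $k$ and put $y=\epsilon_{k,t-2}$. Call $x_{p_0+1},\dots,x_p$ the \emph{deep} variables; in (i) there are none. Set all local variables to zero except $x_1$, $x_2$, $y$ and the deep ones. With $m_j=\mu_{i,t-j}$ and $m'=\mu_{k,t-2}$, we have
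\begin{equation}\label{A4}
\begin{split}
H&=H^\circ+\omega_Rx_1+m_2P+m'Q,\\
P&=x_1(\beta_R+\alpha_Rx_2)+\beta x_2,\qquad Q=w_{ik}\,y\,(b\beta+\lambda_Rx_1).
\end{split}
\end{equation}
Here $H^\circ$, $m_2$ and $m'$ do not involve $(x_1,x_2,y)$, and $H^\circ-a/(1-\beta)$ does not involve $a$.

(i). Suppose that $\log H(\psi)-\log H(\psi')$ is uniformly within $\delta$ of its mean $s$. Then $H(\psi)-e^sH(\psi')=O(\delta)$. Compare the value at $(x_1,x_2,y)=0$ with the values at the three unit vectors. This gives in turn $s=O(\delta)$, $\beta-\beta'=O(\delta)$ and $b-b'=O(\delta)$. The value at the origin then gives $a-a'=O(\delta)$.

(ii). \emph{Extension to negative innovations.} Put $z_j=\beta_R+\alpha_Rx_j$. For $3\le j\le p$,
\begin{equation}\label{A5}
m_{j-1}=\omega_R+z_jm_j,\qquad \alpha_Rx_jm_j=m_{j-1}-\omega_R-\beta_Rm_j .
\end{equation}
Let the deep variables range over a small fixed complex neighborhood of $E=[-\beta_R/\alpha_R,1]$. Then $|z_j|\le\rho$, so $|m_j|\le C$. The neighbors of $i$ have zero realized measures at lags $3,\dots,p$, so at those lags the deep variables affect no realized measure of another stock. Consequently $H^\circ$, $\nabla H^\circ$, $m_2$ and $m'$ stay within $C\rho^{p_0}$ of their values at zero deep variables. For large $p_0$, the function $\nabla\log H$ is therefore holomorphic and bounded by $C$ on this region. For real deep variables, $H^\circ$, $m_2$ and $m'$ lie in $[c,C]$.

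\emph{The mixed derivative.} By (\ref{A4}) and (\ref{A5}),
\[
H=H_*+\sum_{j=p_0}^{p-1}\Gamma_j(m_j-\omega_R),
\]
where $H_*$ is the value of $H$ when all deep $z_j$ vanish, and
\begin{align*}
\Gamma:=\Gamma_{p_0}&=\beta^{p_0}/\alpha_R+\beta_R^{p_0-2}P+\sigma Q,\qquad \sigma=\beta_R^{p_0-2}\lambda_Rw_{ki}/\alpha_R,\\
\Gamma_j&=\beta^{j-1}(\beta-\beta_R)/\alpha_R\qquad(j>p_0).
\end{align*}
The quantity $m_j-\omega_R$ is a sum of the monomials $z_{j+1}\cdots z_l$, with coefficient $\omega_R$ for $l<p$ and $m_p$ for $l=p$. In Fa\`a di Bruno's formula at $z=0$, only partitions of $\{p_0+1,\dots,p\}$ into intervals contribute. Therefore
\begin{equation}\label{A6}
\frac{\partial^{\,p-p_0}\log H}{\partial z_{p_0+1}\cdots\partial z_p}\bigg|_{z=0}=m_p\frac{\Gamma}{H_*}(1+\mathcal E),\qquad
\mathcal E=\sum_{l\ge1}\frac{(-\omega_R)^l\,l!\,s_l}{H_*^l},
\end{equation}
where $s_l$ is the $l$th elementary symmetric polynomial in $\Gamma_{p_0+1},\dots,\Gamma_{p-1}$. We have $l!(|s_l|+|\nabla s_l|)\le(C\rho^{p_0})^l$. Thus $|\mathcal E|+|\nabla\mathcal E|\le C\rho^{p_0}$ for large $p_0$, uniformly in $p$.

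\emph{Nondegeneracy.} Let a dot denote the derivative in $\psi$ along $e=(\dot a,\dot b,\dot\beta)$, with the innovations and the generating parameters fixed. Put $\mathcal L=\dot\Gamma/\Gamma-\dot H_*/H_*$, and let $\delta$ be the maximum of $|\mathcal L|$ over $(x_1,x_2,y)\in[0,1]^3$. We claim that $\delta\ge c$ for all large $p_0$, with $c$ independent of $p_0$.

At the origin, $\mathcal L=p_0\dot\beta/\beta-\dot H^\circ/H^\circ$. Next consider the points $(\beta,0,0)$ and $(0,\beta_R,0)$. They give the same $P$, and hence a common value $\Gamma^0$ of $\Gamma$. Their values $H^1$ and $H^2$ of $H_*$ differ by $\omega_R\beta$. The two values of $\mathcal L$ differ by $\dot H^\circ(1/H^2-1/H^1)+O(|\dot\beta|)$. Hence $|\dot H^\circ|\le C(\delta+|\dot\beta|)$. Using the value at the origin, we get for large $p_0$
\[
p_0|\dot\beta|+|\dot H^\circ|\le C\delta .
\]
Now change $y$ to $1$ at these two points. At point $j=1,2$,
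\[
\mathcal L=\dot b\,\beta w_{ik}\,\frac{\sigma H^j-m'\Gamma^0}{\Gamma H_*}+O(\delta).
\]
Let $\Delta_*=\max_j|\sigma H^j-m'\Gamma^0|$. Then $\Delta_*\ge\sigma\omega_R\beta/2$, and $m'\Gamma^0\le\Delta_*+C\sigma\le C\Delta_*$. Thus $\Gamma\le\Gamma^0+C\sigma\le C\Delta_*$, which gives $|\dot b|\le C\delta$. Finally, $\dot H^\circ=\dot a/(1-\beta)+O(|\dot b|+|\dot\beta|)$ gives $|\dot a|\le C\delta$. Since $|e|=1$, the claim follows.

\emph{Conclusion.} Fix $p_0$ so large that $|(1+\mathcal E)\mathcal L+\dot{\mathcal E}|\ge\delta/2$ at a maximizing point $(x_1,x_2,y)$, and hold that point fixed. The mixed derivative of $e^\top V_i$ in all deep variables equals that of $e^\top\nabla\log H$. By (\ref{A6}), its modulus at $x_j=-\beta_R/\alpha_R$ is at least $c\,\alpha_R^{p-p_0}$. As a function of the deep variables, $e^\top V_i$ is holomorphic and bounded by $C2^p$ on the region above. Cauchy's estimate and Lemma \ref{small}, with $E=[-\beta_R/\alpha_R,1]$, now show that its supremum over $[1/2,1]^{p-p_0}$ is at least $c^p$.
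\end{proof}

We return to the notation of Section 3. Define the \emph{ideal data} by restarting the process from a zero history at the start of every piece, with the same innovations. The ideal pieces are i.i.d. In the ideal data, $u_t=e_t(\psi_0)$ is the difference of the log-innovation vectors of days $t$ and $t'$. It is symmetric, satisfies $\E|u_t|^2\le CN$, and is independent of the other pairs, the donors and the earlier days of its own pair. All terms $o(1)$ below are uniform over the models as $\min(N,T)\to\infty$ with $N\le T^\kappa$.

\begin{lemma}\label{oracle}
There are constants $p_0$ and $C$ with the following property. Let $p=p_0+\lceil\kappa\rceil+1$ and $M_0=C^p$. For ideal data, the candidate $(\psi_R,\psi_0)$ and large $N,T$, each training day is good at threshold $M_0/2$ with probability at least $1-\eta/16$.
\end{lemma}

\begin{proof}
\emph{Noise.} At this candidate, $\zeta_s=\alpha_R\epsilon_s$. The entries of the $p$ lists are thus i.i.d.\ and independent of the history before day $t-p$ in the piece of $t$. Permutations within the lists preserve $S$ and can carry $G^0$ to any $G^\tau$. Hence
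\[
\E Z_tZ_t^\top=\E\{(I+S)^{-1}S(I+S)^{-1}\}\preceq I/4 .
\]
Both $u_t$ and $G_{t'}$ are independent of $Z_t$. With $\|\cdot\|_F$ the Frobenius norm, Lemma \ref{basic}(i) gives
\begin{equation}\label{A7}
\E|Z_t^\top u_t|^2+\E\|Z_t^\top G_{t'}\|_F^2+\E\sum_i(D_{it}^2+D_{it'}^2)\le CN .
\end{equation}

\emph{Signal.} Choose a set $\mathcal I$ of at least $N(d+1)^{-p-1}$ stocks at mutual distances greater than $p+1$. On days $t-p,\dots,t-1$, only innovations within distance $p$ of $i$ affect $H_{it}$. So for $i\in\mathcal I$, neither $H_{it}$ nor $\Xi_i$ involves the local variables of another member of $\mathcal I$.

By Assumption 3, we may generate $\epsilon_{ks}$ given $\xi_s$ by tossing an independent coin with success probability $e^{-q_k(\xi_s)}$ and, on success, drawing a uniform variable on $[1/2,1]$. Call $i\in\mathcal I$ \emph{regular} if $\Xi_i\le B$ and the sum of the $q$'s over its local variables is at most $Bp$. By Markov's inequality, at least half of $\mathcal I$ is regular with probability $1-C/B$. Fix $B$ with $C/B\le\eta/64$, and take $p_0$ from Lemma \ref{inter}.

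Let $\mathcal J$ be the set of regular stocks all of whose local coins succeed. Given the history, the $\xi$'s and the nonlocal innovations, regular stocks enter $\mathcal J$ independently, each with probability at least $e^{-Bp}$. Hence $|\mathcal J|\ge c^pN$ with probability at least $1-\eta/64-o(1)$.

Let $V$ be the $N\times3$ matrix with rows $V_i^\top$ for $i\in\mathcal J$ and zero rows otherwise. Condition on the donors, the history, the $\xi$'s, the coins, and all $\epsilon$'s except the local variables of $\mathcal J$. These local variables are then independent uniforms. The operator defining $V_i$ is an orthogonal projection. So the terms of $V^\top G^0=\sum_{i\in\mathcal J}V_i(\nabla\log H_{it})^\top$ are independent and bounded by $C2^p$, and their means are $\E V_iV_i^\top\succeq c^{2p}I$. By Chebyshev's inequality, outside a further event of probability $o(1)$,
\begin{equation}\label{A8}
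e^\top V^\top G^0e\ge c^pN\qquad\text{for all unit vectors }e .
\end{equation}

Suppose that $\tau_j\ne0$ for some $j>p_0$. Then $G^\tau$ does not involve $\epsilon_{t-j}$. Condition further on all local variables except $(\epsilon_{i,t-j}:i\in\mathcal J)$. The $V_i$ are then independent and centered, so
\[
\E\|V^\top G^\tau\|_F^2\le C4^p\,\E\|G^\tau\|_F^2\le C4^pN .
\]
The last step holds because $G^\tau$ has the law of $G^0$. The other $\tau$ form a fraction $(\nu+1)^{p_0-p}\le1/N$ of the total, and for them the expectation is at most $C4^pN^2$. Therefore $\E\operatorname{tr}\{V^\top(I+S)V\}\le C4^pN$. By the Cauchy--Schwarz inequality,
\[
(e^\top V^\top G^0e)^2\le\{e^\top V^\top(I+S)Ve\}\,\{e^\top Z_t^\top G^0e\}.
\]
With (\ref{A8}) and Markov's inequality, this gives $Z_t^\top G^0\succeq c^pNI$ with probability at least $1-\eta/32$. Applying Markov's inequality to (\ref{A7}) completes the proof.
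\end{proof}

We now prove Theorem \ref{upper}, with $p$ and $M_0$ as in Lemma \ref{oracle}.

\emph{Step 1: reduction to ideal data.} Consider $\RM$, $\log Y$, $H$, $\nabla H$ and $\nabla^2H$ on the last $\ell+p$ days of all pieces. By Lemma \ref{basic} and Markov's inequality, with probability $1-o(1)$ they are all bounded by $(NT)^2$, and their actual and ideal values differ by at most $e^{-c\sqrt T}$, uniformly on $\Psi$.

The statistics in Section 3 are obtained from these quantities by $p$ steps of the recursion, sums, products, logarithms and reciprocals of quantities $H\ge c$, and the inverse of $I+S\succeq I$. They are therefore Lipschitz in these quantities and in $(\vartheta,\psi)$, with constants $T^{C_\kappa}$. The definitions of admissible and good days involve $e^{O(\log^2T)}$ comparisons with $M$ or $1/M$. Since $M$ is uniform, with probability $1-o(1)$ every comparison has the same outcome in the actual and ideal data. On this event, the two versions of the pilot criterion and of $F$ differ uniformly by $o(1)$. From now on all statistics are ideal, while $\check\psi$, $(\tilde\vartheta,\tilde\psi)$ and $\hat\psi$ remain the actual ones.

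\emph{Step 2: the pilot.} The average of $e_{1t}(\psi)^2-e_{1t}(\psi_0)^2$ over training days is an average over $n$ i.i.d.\ pairs. By Lemma \ref{basic}(i), each pair contributes a term with bounded variance, whose Lipschitz constant in $\psi$ has bounded mean. The average is thus uniformly within $o_p(1)$ of its expectation. That expectation is the average of $2\operatorname{var}\{\log H_{1t}(\psi)-\log H_{1t}(\psi_0)\}$.

Use the coins of Lemma \ref{oracle} with two lags. For a large constant $B$, there is probability at least $c$ that $\Xi_1\le B$ and all local coins succeed. By conditioning and Lemma \ref{inter}(i), the variance is at least $c|\psi-\psi_0|^C$. Hence $|\check\psi-\psi_0|\le1/(32M_0^2)$ with probability $1-o(1)$.

\emph{Step 3: the selection.} By Lemma \ref{oracle} and Markov's inequality, with probability at least $1-\eta/4$, three quarters of the training days are good for $(\psi_R,\psi_0)$ at threshold $M_0/2$. By Step 1 they remain good at threshold $M$ for the nearest grid point. So a point is selected, and $|\tilde\psi-\psi_0|\le1/(2M^2)$.

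Consider any grid point, and put $\Delta=\psi-\psi_0$. On an admissible day $\|Z_t\|\le\sqrt{MN}$, and Taylor's formula gives
\[
|Z_t^\top e_t(\psi)-Z_t^\top u_t+NJ_t\Delta|\le MN|\Delta|^2 .
\]
If $2M^2/\sqrt N<|\Delta|\le1/(2M^2)$, then on every good day
\[
\Delta^\top Z_t^\top u_t\ge N|\Delta|^2/(2M)-M\sqrt N|\Delta|>0 .
\]
Reveal the donors first, and then the pairs one at a time, advancing both pieces of a pair together. Then $Z_t$ is predictable and $u_t$ is conditionally symmetric. By Azuma's inequality and a union bound, with probability $1-o(1)$ no grid point has $\Delta^\top Z_t^\top u_t>0$ on more than two thirds of the training days. Therefore
\[
|\tilde\psi-\psi_0|\le2M^2/\sqrt N .
\]

Given $M$ and the donors, the training and test pairs are i.i.d. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the fractions of good training and test days differ by at most $1/4$ at every grid point. Thus at least half of the test days are good for the selected point.

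\emph{Step 4: the average.} Let $\psi$ lie in the search region of $\hat\psi$, which contains $\psi_0$. Put $\delta=\sqrt N(\psi-\psi_0)$, so that $|\delta|\le4M^2$. On an admissible day,
\[
N^{-1/2}J_t^{-1}Z_t^\top e_t(\psi)=U_t-\delta+R_t,\qquad |R_t|\le3M^4|\delta|/\sqrt N,
\]
where $U_t=N^{-1/2}J_t^{-1}Z_t^\top u_t$. Taking $\psi=\tilde\psi$ shows that $|U_t|\le4M^2$ on good days, for large $N$. The function $\tanh$ is increasing and $1$-Lipschitz, and its derivative exceeds $0.4$ on $[-1,1]$. Hence, for large $N$,
\[
\delta^\top\{F(\psi_0)-F(\psi)\}\ge\{0.2-o(1)\}\frac{n\ell|\delta|^2}{8M^2}\ge\frac{n\ell|\delta|^2}{48M^2}.
\]

The selected point and $M$ are independent of the innovations in the test pieces. Admissibility, $J_t$ and $Z_t$ are predictable, and $\tanh$ is odd. So $F(\psi_0)$ is a sum of martingale differences, and $\E|F(\psi_0)|^2\le3n\ell$. With probability at least $1-\eta/4$, we have $|F(\psi_0)|\le(12n\ell/\eta)^{1/2}$. Since $|F(\hat\psi)|\le|F(\psi_0)|+o(1)$ and $n\ell\ge T/20$, it follows that
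\[
|\hat\psi-\psi_0|\le\frac{CM_0^2}{\sqrt{NT}}
\]
with probability at least $1-\eta/2-o(1)$. Finally, $M_0^2=C^{2(p_0+\lceil\kappa\rceil+1)}$, which is of the required form. \qed

\end{document}
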